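\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Approximation and Online Estimation for a Class of History Dependent Operators: A Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the principal approximation theorem of Dadashi, Bobade and Kurdila for integral operators with generalized play kernels. For a bounded ridge function of H\"older class $C^\alpha$, that theorem asserts an error $O(2^{-(\alpha+1)j})$ for one point quadrature on a grid of level $j$. We show that the assertion is false and give a short proof of a corrected statement. For a bounded, nondecreasing, $\alpha$-H\"older ridge function, $0<\alpha\le1$, and the standard initial state, the error is $O(2^{-(\alpha+1)j/2})$ for square integrable parameters and $O(2^{-j})$ for bounded parameters. These bounds are uniform in the input, the time and the quadrature points, and in this generality neither exponent can be increased. The proof uses an induction on maxima and minima and one telescoping sum. The convergence of the finite dimensional online estimators on bounded time intervals, which was the purpose of the original theorem, follows in a few lines when the exact and approximate estimators use the same learning law.
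\end{abstract}

\section{Introduction}
\label{sec:intro}
A common way to model hysteresis is to superpose simple history dependent kernels with an unknown weight. The general theory can be found in \cite{kp89} and \cite{visintin}, and the identification of such models for smart actuators is formulated in \cite{bkw}. Dadashi, Bobade and Kurdila \cite{dbk} combine these models with the online estimation framework of \cite{bsdr}. They study robotic systems governed by
\begin{equation}
\dot X(t)=AX(t)+B\bigl((\mathcal HX)(t)\circ\mu+u(t)\bigr),
\label{eq:plant}
\end{equation}
where $A$ and $B$ are matrices, $u$ is an input, and the history dependent operator $\mathcal H$ acts linearly on a distributed parameter $\mu$. Their principal approximation result, Theorem 1 of \cite{dbk}, states that one point quadrature at arbitrary points of a grid of level $j$ approximates the underlying integral operators with error $O(2^{-(\alpha+1)j})$. Their Theorem 4 uses it to show that finite dimensional online estimators converge.

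The purpose of this paper is to simplify that analysis. However, \emph{Theorem 1 of \cite{dbk} cannot be proved at its stated strength, because both of its inequalities are false.} They fail even if the constants may depend on the parameter, the input and the time. In the second display of the proof in \cite{dbk}, the integral over a cell is multiplied once more by the area of the cell, and this produces the extra power of $2^{-j}$.

We therefore prove the strongest statement of the same form. Under the conventions of Section \ref{sec:class}, which concern the monotonicity of the ridge function and the initial state, Theorem \ref{th:main} replaces the exponent $\alpha+1$ by $(\alpha+1)/2$ in the first inequality and by $1$ in the second. Theorem \ref{th:sharp} gives the counterexamples and shows that these exponents are optimal. Corollary \ref{cor:mean} recovers the exponent $\alpha+1$ for sufficiently regular parameters when point values are replaced by cell averages. Theorem \ref{th:online} proves the full convergence conclusion of Theorem 4 of \cite{dbk}, once the same learning law is used in both estimators.

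The argument is simpler than that of \cite{dbk} in three places. The regularity of the kernel, for which \cite{dbk} refers to \cite{visintin}, is read directly from the recursion. The projection of the parameter, which is handled there by a multiscale tail estimate, is seen to cause no error at all. Finally, the energy estimate for the estimators is replaced by the subtraction of two linear equations.

The ingredients are classical. Estimating play operators through their maxima and minima is standard \cite{kp89,visintin}. Summing the oscillations of a monotone function along the diagonals of a grid is a device from numerical integration; see Papageorgiou \cite{papa} and the proof of Theorem 2.1 in Kunsch \cite{kunsch}. The failure of the claimed rate reflects the known saturation of piecewise constant approximation at first order \cite[Section 2.1]{cm}. The valid rate $2^{-\alpha j}$, which is weaker than ours when $\alpha<1$, is quoted in Appendix B of \cite{dbk}. We have not seen the related conference paper \cite{cdc} and make no claim about it.

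\section{History Dependent Operators}
\label{sec:history}
\subsection{The Kernels and the Operators}
\label{sec:class}
Let
\[
\Delta:=\{s\in\mathbb R^2 : \underline s\le s_1\le s_2\le\overline s\},
\qquad D:=\overline s-\underline s>0,\qquad P:=L^2(\Delta).
\]
A \emph{ridge function of class $C^\alpha$}, $0<\alpha\le1$, is a bounded nondecreasing function $\gamma:\mathbb R\to\mathbb R$ that satisfies $|\gamma(x)-\gamma(y)|\le L|x-y|^\alpha$. We put $R:=\sup\gamma-\inf\gamma$. For a piecewise linear input $f$ with breakpoints $0=t_0<\dots<t_N=T$, the kernel is defined for $t\in(t_{n-1},t_n]$ by
\begin{equation}
\kappa(s,t,f):=
\begin{cases}
\max\{\kappa(s,t_{n-1},f),\gamma(f(t)-s_2)\}&\text{if $f$ is nondecreasing on }[t_{n-1},t_n],\\
\min\{\kappa(s,t_{n-1},f),\gamma(f(t)-s_1)\}&\text{otherwise.}
\end{cases}
\label{eq:rec}
\end{equation}
We use the standard initial state, in which a fixed number $w$ is projected between the bounding curves:
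\begin{equation}
\kappa(s,0,f):=\min\bigl\{\gamma(f(0)-s_1),\max\{\gamma(f(0)-s_2),w\}\bigr\}.
\label{eq:init}
\end{equation}
For $f\in C[0,T]$, the kernel is the limit of the kernels of piecewise linear inputs that converge uniformly to $f$. Appendix A recalls why this limit exists and is continuous in $(s,t)$. The history dependent operator is
\[
(hf)(t)\circ\mu:=\iint_\Delta\kappa(s,t,f)\mu(s)\,ds,\qquad\mu\in P.
\]

The initial state and the monotonicity of $\gamma$ are not spelled out in \cite{dbk}. Monotonicity belongs to the definition of a generalized play, and without it Equation \ref{eq:rec} depends on the choice of breakpoints (see Appendix A). Remark \ref{rem:general} records what holds without these conventions. Our counterexamples are independent of the initial state.

\subsection{Approximation of the Operators}
Joining the midpoints of the sides divides a triangle into four. After $j$ such refinements, $\Delta$ consists of $4^j$ right triangles $\Delta_{j,k}$ with legs of length $D2^{-j}$. Let $V_j$ be the space of functions that are constant on these cells, and let $\Pi_j:P\to V_j$ be the orthogonal projection, with $\Pi_{-1}:=0$. Then $\Pi_j\mu\to\mu$ for every $\mu\in P$. For $\beta>0$, the approximation space $\mathcal A_2^\beta$ consists of the $\mu\in P$ with
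\[
\|\mu\|^2_{\mathcal A_2^\beta}:=\sum_{i\ge0}2^{2\beta i}\|(\Pi_i-\Pi_{i-1})\mu\|_P^2<\infty .
\]
As in \cite{dbk}, choose arbitrary quadrature points $\xi_{j,k}\in\Delta_{j,k}$ and define
\[
(h_jf)(t)\circ\mu:=\sum_k\kappa(\xi_{j,k},t,f)\iint_{\Delta_{j,k}}\mu(s)\,ds .
\]
We denote the error by $E_j(f,t,\mu):=(h_jf)(t)\circ\mu-(hf)(t)\circ\mu$. Theorem 1 of \cite{dbk} asserts that $E_j=O(2^{-(\alpha+1)j})$ for $\mu\in P$, and that the same rate holds for $(h_jf)(t)\circ\Pi_j\mu-(hf)(t)\circ\mu$ when $\mu\in\mathcal A_2^{\alpha+1}$. The corrected statement is the following.

\begin{theorem}
\label{th:main}
Let the kernel be defined as in Section \ref{sec:class} by a ridge function of class $C^\alpha$, and put $C_0:=(LRD^{\alpha+2})^{1/2}$. For all $j\ge0$, $f\in C[0,T]$, $t\in[0,T]$ and $\mu\in P$, we have $(h_jf)(t)\circ\Pi_j\mu=(h_jf)(t)\circ\mu$ and
\begin{equation}
|E_j(f,t,\mu)|\le C_0\,2^{-(\alpha+1)j/2}\|\mu\|_P .
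\label{eq:first}
\end{equation}
If $\mu$ is essentially bounded, which is the case when $\mu\in\mathcal A_2^{\alpha+1}$, then also
\begin{equation}
|E_j(f,t,\mu)|\le RD^2\,2^{-j}\|\mu\|_{L^\infty}.
\label{eq:second}
\end{equation}
\end{theorem}

\begin{proof}
Consider the functions $g:\Delta\to\mathbb R$ such that
\[
g(s)\ge g(s')\ \text{ if $s\le s'$ coordinatewise},\qquad
|g(s)-g(s')|\le L|s-s'|_\infty^\alpha\ \text{ for all }s,s'.
\]
This class contains the constants and the functions $s\mapsto\gamma(x-s_i)$, and it is closed under maxima, minima and pointwise limits. Hence it contains $g:=\kappa(\cdot,t,f)$. The values of $g$ lie in $[\inf\gamma,\sup\gamma]$.

Let $g_j\in V_j$ equal $g(\xi_{j,k})$ on $\Delta_{j,k}$, and put $e:=g_j-g$. Then $E_j=(e,\mu)_P$. The first assertion is the identity $(g_j,\Pi_j\mu)_P=(g_j,\mu)_P$.

Put $\delta:=D2^{-j}$. Each cell is half of a grid square $Q$ whose lower left corner $p$ and upper right corner $p'=p+(\delta,\delta)$ lie in $\Delta$. By monotonicity, almost everywhere on $Q\cap\Delta$,
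\[
|e|\le g(p)-g(p')\le L\delta^\alpha .
\]
The squares form $2^j$ chains parallel to the line $s_1=s_2$. Along each chain the differences $g(p)-g(p')$ telescope to at most $R$. Therefore
\[
\|e\|_{L^1}\le\delta^2\,2^jR=RD\delta,\qquad
\|e\|_P^2\le\|e\|_{L^\infty}\|e\|_{L^1}\le LRD\,\delta^{\alpha+1},
\]
and H\"older's inequality gives Equations \ref{eq:first} and \ref{eq:second}.

Finally, a cell of level $i$ has area $D^24^{-i}/2$, so $\|v\|_{L^\infty}\le\sqrt2D^{-1}2^i\|v\|_P$ for $v\in V_i$. For $\mu\in\mathcal A_2^{\alpha+1}$, the terms of $\mu=\sum_i(\Pi_i-\Pi_{i-1})\mu$ thus have supremum norm $O(2^{-\alpha i})$, and $\mu$ is bounded.
\end{proof}

\begin{remark}
\label{rem:general}
The H\"older bound on $g$ does not use monotonicity. It holds for every pointwise limit of the recursion, even if $\gamma$ is not monotone, and for every initial state that is $\alpha$-H\"older in $s$ with constant $L$. By itself it gives
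\[
|E_j(f,t,\mu)|\le LD^\alpha2^{-\alpha j}\|\mu\|_{L^1}.
\]
For $\alpha=1$ this already has the order of both bounds in Theorem \ref{th:main}.
\end{remark}

The rate claimed in \cite{dbk} can be reached by changing the scheme. If $\kappa(\xi_{j,k},t,f)$ is replaced by the average of the kernel over $\Delta_{j,k}$, the approximation becomes $(hf)(t)\circ\Pi_j\mu$, and the usual orthogonality argument applies.

\begin{corollary}
\label{cor:mean}
Under the hypotheses of Theorem \ref{th:main}, every $\mu\in\mathcal A_2^{(\alpha+1)/2}$, and so every $\mu\in\mathcal A_2^{\alpha+1}$, satisfies
\[
|(hf)(t)\circ\Pi_j\mu-(hf)(t)\circ\mu|\le C_0\,2^{-(\alpha+1)j}\|\mu\|_{\mathcal A_2^{(\alpha+1)/2}} .
\]
\end{corollary}

\begin{proof}
The left side is $|E_j(f,t,\mu-\Pi_j\mu)|$. Apply Equation \ref{eq:first} and, with $\beta=(\alpha+1)/2$, the bound
\[
\|\mu-\Pi_j\mu\|_P^2=\sum_{i>j}\|(\Pi_i-\Pi_{i-1})\mu\|_P^2\le2^{-2\beta j}\|\mu\|^2_{\mathcal A_2^\beta}.\qedhere
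\]
\end{proof}

The operator in Equation \ref{eq:plant} is assembled from operators $h^1,\dots,h^\ell$ of the above kind and continuous maps $a:\mathbb R^m\to\mathbb R$ and $b:\mathbb R^m\to\mathbb R^{q\times\ell}$:
\[
(\mathcal HX)(t)\circ\mu:=b(X(t))\bigl[(h^i a(X))(t)\circ\mu_i\bigr]_{i=1}^\ell,\qquad\mu\in P^\ell .
\]
Define $\mathcal H_j$ in the same way from the $h^i_j$, and let $\Pi_j$ act on each component. The next statement replaces Theorem 2 of \cite{dbk}.

\begin{corollary}
\label{cor:vector}
If each $h^i$ satisfies the hypotheses of Theorem \ref{th:main} and $C_0$ is the largest of their constants, then for $X\in C([0,T],\mathbb R^m)$ and $t\in[0,T]$,
\[
\|(\mathcal HX)(t)-(\mathcal H_jX)(t)\Pi_j\|\le C_0\|b(X(t))\|\,2^{-(\alpha+1)j/2}.
\]
\end{corollary}

\begin{proof}
Square Equation \ref{eq:first}, sum over the components, and apply the matrix $b(X(t))$.
\end{proof}

\section{Online Identification}
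\label{sec:online}
Let $X\in C([0,T],\mathbb R^m)$ be the observed trajectory and let $u$ be integrable. The operators
\[
G(t):=B(\mathcal HX)(t),\qquad G_j(t):=B(\mathcal H_jX)(t)\Pi_j
\]
map $P^\ell$ to $\mathbb R^m$. They are norm continuous in $t$, because the kernels are continuous in $(s,t)$. For fixed real numbers $\eta,\theta$ and $\mu_0\in P^\ell$, the estimator and its approximation are
\begin{align}
\dot{\hat X}&=A\hat X+G\hat\mu+Bu,&
\dot{\hat\mu}&=G^*(\eta X-\theta\hat X),&
\hat\mu(0)&=\mu_0,\label{eq:est}\\
\dot{\hat X}_j&=A\hat X_j+G_j\hat\mu_j+Bu,&
\dot{\hat\mu}_j&=G_j^*(\eta X-\theta\hat X_j),&
\hat\mu_j(0)&=\Pi_j\mu_0,\label{eq:estj}
\end{align}
with $\hat X(0)=\hat X_j(0)=X(0)$. These are linear equations with bounded continuous coefficients, so each has a unique solution on $[0,T]$. The second evolves in the finite dimensional space $\mathbb R^m\times V_j^\ell$.

We include $\eta$ and $\theta$ because three learning laws occur in Section 4 of \cite{dbk}. Its approximate estimator and the proof of its Theorem 4 use $(\eta,\theta)=(-1,0)$. Its Equation 4.1 is printed with $(0,1)$, and its homogeneous error equation corresponds to $(1,1)$. We treat all three, using the same law in both estimators, as the proof in \cite{dbk} does.

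\begin{theorem}
\label{th:online}
Under the hypotheses of Corollary \ref{cor:vector}, there is a constant $C$, independent of $j$, such that the solutions of Equations \ref{eq:est} and \ref{eq:estj} satisfy
\[
\|\hat X-\hat X_j\|_{C([0,T],\mathbb R^m)}+\|\hat\mu-\hat\mu_j\|_{C([0,T],P^\ell)}
\le C\bigl(\|\mu_0-\Pi_j\mu_0\|+2^{-(\alpha+1)j/2}\bigr).
\]
In particular, both errors tend to zero as $j\to\infty$.
\end{theorem}

\begin{proof}
By subtraction, $z_j:=(\hat X-\hat X_j,\hat\mu-\hat\mu_j)$ solves $\dot z_j=K_jz_j+r_j$, where
\[
K_j:=\begin{bmatrix}A&G_j\\-\theta G_j^*&0\end{bmatrix},\qquad
r_j:=\begin{bmatrix}(G-G_j)\hat\mu\\(G-G_j)^*(\eta X-\theta\hat X)\end{bmatrix}.
\]
The functions $X,\hat X,\hat\mu$ and $G$ are bounded on $[0,T]$ and do not depend on $j$. By Corollary \ref{cor:vector} there is therefore an $M$ with $\|K_j(t)\|\le M$ and $\|r_j(t)\|\le M2^{-(\alpha+1)j/2}$ for all $j$ and $t$. Variation of constants gives
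\[
\|z_j(t)\|\le e^{MT}\bigl(\|\mu_0-\Pi_j\mu_0\|+TM2^{-(\alpha+1)j/2}\bigr).\qedhere
\]
\end{proof}

Theorem 4 of \cite{dbk} is the convergence assertion for $\alpha=1$. In that case Remark \ref{rem:general} supplies the required bound on $G-G_j$. Thus not even the telescoping sum is needed, and the conclusion extends to all the kernels of that remark that are continuous in $t$.

\section{Counterexamples and Optimality}
\label{sec:examples}
Take $\underline s=0$, $\overline s=1$, $T=2$ and $f_*(t):=|t-1|$. At time $1$ the kernel is at most $\gamma(-s_1)\le\gamma(1-s_2)$. Hence, whatever the initial state,
\begin{equation}
\kappa(s,2,f_*)=\gamma(1-s_2).
\label{eq:wiped}
\end{equation}

\begin{theorem}
\label{th:sharp}
Let $0<\alpha\le1$.
\begin{enumerate}
\item[(i)] There are a smooth ridge function of class $C^\alpha$ and quadrature points interior to the cells such that $E_j(f_*,2,1)=-2^{-j}/12$ for all $j$.
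\item[(ii)] There is a ridge function of class $C^\alpha$ with the following property. For every choice of quadrature points there is a $\mu\in P$ such that $E_j(f_*,2,\mu)$ is not $O(2^{-\beta j})$ for any $\beta>(\alpha+1)/2$.
\end{enumerate}
\end{theorem}

The constant function $1$ lies in every $\mathcal A_2^\beta$ and is fixed by $\Pi_j$. Part (i) therefore disproves both inequalities in Theorem 1 of \cite{dbk}, and shows that the exponent in Equation \ref{eq:second} is optimal for arbitrary quadrature points. Part (ii) shows that no special choice of points improves the exponent in Equation \ref{eq:first}.

\begin{proof}
(i) Let $\gamma$ be smooth and nondecreasing, with compactly supported derivative and $\gamma(x)=x$ on $[0,1]$. The kernel in Equation \ref{eq:wiped} is then the affine function $1-s_2$, which the centroid rule integrates exactly. Let $\xi_{j,k}$ be the centroid of $\Delta_{j,k}$ shifted by $(0,2^{-j}/6)$. This point is interior to the cell. The shift lowers each sampled value by $2^{-j}/6$, and $\Delta$ has area $1/2$.

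(ii) Appendix B constructs a ridge function of class $C^\alpha$ and a constant $c>0$ such that
\begin{equation}
\|\gamma(1-s_2)-v\|_P\ge c\,2^{-(\alpha+1)j/2}\qquad\text{for all }j\ge1,\ v\in V_j.
\label{eq:lower}
\end{equation}
The linear functional $\mu\mapsto j2^{(\alpha+1)j/2}E_j(f_*,2,\mu)$ then has norm at least $cj$. By the uniform boundedness principle, these functionals are unbounded at some $\mu\in P$.
\end{proof}

\section{Results and Conclusion}
The rate $2^{-(\alpha+1)j}$ does not hold for one point quadrature of the operators in \cite{dbk}. For the kernels of Section \ref{sec:class} and arbitrary quadrature points, the optimal rates are $2^{-(\alpha+1)j/2}$ on $P$ and $2^{-j}$ on $\mathcal A_2^{\alpha+1}$. Both upper bounds come from the fact that maxima and minima preserve monotonicity and H\"older continuity. They suffice for the convergence of the online estimators on every compact interval on which the trajectory is observed. The well-posedness and adaptive control results of \cite{dbk} are neither used nor examined here.

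\section*{Appendix A: The Kernel for Continuous Inputs}
We recall the standard argument \cite{visintin}. Since $\gamma$ is nondecreasing, induction on $n$ shows that $\gamma(f(t)-s_2)\le\kappa(s,t,f)\le\gamma(f(t)-s_1)$, and that both cases of Equation \ref{eq:rec} can be written as
\[
\kappa(s,t,f)=\min\bigl\{\gamma(f(t)-s_1),\max\{\gamma(f(t)-s_2),\kappa(s,t_{n-1},f)\}\bigr\},
\qquad t\in[t_{n-1},t_n].
\]
In particular, the kernel is continuous in $(s,t)$. Inserting breakpoints does not change Equation \ref{eq:rec}, because $\gamma(f(t)-s_i)$ is monotone on each piece, in the same direction as $f$. Two piecewise linear inputs $f,\tilde f$ may thus be given the same breakpoints, and a second induction yields
\[
|\kappa(s,t,f)-\kappa(s,t,\tilde f)|\le L\|f-\tilde f\|_{C[0,T]}^\alpha .
\]
The limit that defines the kernel for a continuous input therefore exists uniformly in $(s,t)$ and does not depend on the approximating sequence.

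To see why monotonicity is needed, suppose that $x<y$ and $\gamma(x)>\gamma(y)$, and take $s_1=s_2$. Let $f-s_1$ fall linearly from $y$ to $x-1$ and then rise linearly to $y$. The recursion ends at $\gamma(y)$. If a breakpoint is inserted where the rising piece passes $x$, it ends at a value of at least $\gamma(x)$.

\section*{Appendix B: A Lower Bound for Cantor Ridge Functions}
We prove Equation \ref{eq:lower}. Put $\rho:=2^{-1/\alpha}\le1/2$. Starting from $[0,1]$, repeatedly replace each interval by its two end subintervals of relative length $\rho$. Generation $n$ consists of $2^n$ intervals of length $\rho^n$ with disjoint interiors. Let $\gamma$ be the associated Cantor function, extended by $0$ to the left and by $1$ to the right. For $\alpha=1$ it equals $x$ on $[0,1]$. On each interval of generation $n$, the function $\gamma$ is a rescaled copy of $\gamma|_{[0,1]}$ that rises by $2^{-n}=\rho^{n\alpha}$, and it is constant on the gaps.

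If $n\ge0$ and $\rho^{n+1}<y-x\le\rho^n$, then $(x,y)$ meets at most two intervals of generation $n$. Hence $\gamma(y)-\gamma(x)\le2\cdot2^{-n}\le4(y-x)^\alpha$. The same bound is trivial for $y-x>1$, so $\gamma$ is a ridge function of class $C^\alpha$.

Let $\sigma:=\min_{\lambda\in\mathbb R}\int_0^1(\gamma-\lambda)^2\,dx>0$. By scaling,
\[
\int_I(\gamma-\lambda)^2\,dx\ge\sigma\rho^n4^{-n}
\]
for every interval $I$ of generation $n$ and every constant $\lambda$.

Given $j\ge1$ and $v\in V_j$, choose $n\ge1$ with $\rho^n\le2^{-j}<\rho^{n-1}$. For almost every $s_1\in(0,1/2)$, the function $x\mapsto v(s_1,1-x)$ is a step function on $[0,1/2]$. Its jumps come from the horizontal and diagonal edges of the grid, so they lie in two arithmetic progressions of step $2^{-j}$. Each of the $2^{n-1}$ intervals of generation $n$ in $[0,1/2]$ therefore has at most two jumps in its interior. At least two of its four subintervals of generation $n+2$ have none. Integrating over these subintervals, of which there are at least $2^n$, and then over $s_1$, we obtain
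\[
\|\gamma(1-s_2)-v\|_P^2\ge\frac12\,2^n\,\sigma\rho^{n+2}4^{-n-2}
=\frac{\sigma\rho^2}{32}\,\rho^{n(\alpha+1)}
\ge\frac{\sigma\rho^{\alpha+3}}{32}\,2^{-(\alpha+1)j}.
\]

\end{document}
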